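\documentclass[11pt]{article}

\usepackage[textwidth=17cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dirac}{Dirac}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xG}{\mathcal{G}}
\newcommand{\xM}{\mathcal{M}}
\newcommand{\xN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\PHT}{P_{n}^{\mathrm{HT}}}
\newcommand{\pG}{\mathbb{G}_{n}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of the central limit theorem\\
  for targeted learning by survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the central limit theorem of Bertail, Chambaz and
  Joly for the targeted minimum loss estimator (TMLE) computed from a
  rejective sub-sample of a large data set. We show by an elementary variance
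  computation that, when the sampling fraction vanishes, the whole sub-sample
  is close in total variation to an independent sample from a tilted law. The
  classical theory for independent data then applies. The proof uses neither
  H\'ajek's asymptotic theory of rejective sampling nor negative association.
  Two examples show that our conventions on the design and on the variance
  estimator cannot be dropped.\\~\\
  keywords: rejective sampling; targeted minimum loss estimation (TMLE); total
  variation
\end{abstract}

\section{Introduction}
\label{sec:intro}

A data set can be too large for the algorithms that should learn from it.
Given $N$ independent and identically distributed (i.i.d.) observations,
Bertail, Chambaz and Joly~\cite{BCJ} propose to keep only $n=o(N)$ of them,
chosen by rejective sampling with unequal probabilities, and to run targeted
learning~\cite{vdLR} on these. Their main theorem states that the resulting
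estimator is asymptotically Gaussian at rate $\sqrt{n}$, and provides a
confidence interval.

The difficulty is that the selected observations are dependent. The proof
in~\cite{BCJ} goes through a functional central limit theorem for the
Horvitz-Thompson (HT) empirical measure. The marginals are handled by two
couplings and by Lemma~4.3 and the proof of Theorem~7.1 of
H\'ajek~\cite{Hajek}. Tightness is handled separately, by negative
association, a Hoeffding inequality for dependent variables and chaining.

We remove the dependence in a single step. Conditioning a Poisson sample on its
size \emph{while holding the data fixed} gives rejective sampling.
Conditioning \emph{the data and the sample together} on the same event gives
selected observations that are exactly i.i.d. The likelihood ratio between the
two schemes is explicit, and a few lines show that it tends to one. What
remains is a textbook problem about independent data.

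Functional limit theorems for rejective sampling are developed
in~\cite{BCC,BLR,Pasquazzi}, with H\'ajek's theory as their starting point,
and the procedure of~\cite{BCJ} is considered under Sampford and determinantal
designs in~\cite{CJM}. The more recent general theories
of~\cite{HW,CM,SLLZ} keep the inclusion probabilities bounded away from zero,
which rules out $n=o(N)$.

The idea that units selected with unequal probabilities behave like independent
draws from a weighted law is not new. Pfeffermann, Krieger and
Rinott~\cite{PKR} obtain results of this kind for fixed $n$, whereas we need
all $n=o(N)$. Fourier inversion has been applied to sampling without
replacement since~\cite{ER,Hajek}. Our likelihood ratio is that of a
two-component permutation mixture relative to its i.i.d.\ counterpart. Han and
Niles-Weed~\cite{HNW} prove much more general and sharper bounds for such
ratios, which we do not need. To our knowledge, the reduction below has not
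been used before to prove the theorem of~\cite{BCJ}.

\paragraph{Organization.}
Section~\ref{sec:main} recalls the procedure and states the theorem.
Section~\ref{sec:examples} justifies two conventions by examples. The complete
proof is in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:variants} adapts it
to two variants of the assumptions.

\section{Targeted learning from a sub-sample}
\label{sec:main}

We write $\mu f\equiv\int f\,d\mu$ and
$\|f\|_{2,\mu}\equiv(\mu f^{2})^{1/2}$, and we shorten $\|\cdot\|_{2,P_{0}}$
to $\|\cdot\|$. The observations $O_{1},O_{2},\ldots$ are i.i.d.\ with law
$P_{0}$, realized as the coordinates of a product space. Probabilities of
non-measurable events are outer probabilities, and $\rightsquigarrow$ denotes
convergence in law.

\subsection{Survey sampling and the estimator}
\label{sec:design}

\paragraph{Rejective sampling.}
Let $n=n(N)$ be deterministic, with $n\to\infty$ and $n/N\to0$ as
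$N\to\infty$. The design is specified by a measurable function $h\geq c>0$ of
a summary measure of each observation. We regard $h$ as a function of the
observation itself, and set $p_{i}\equiv nh(O_{i})/N$. As
in~\cite[Sections~2.1 and~2.2]{BCJ},
\begin{equation}
  \label{eq:design}
  P_{0}h=1\qquad\text{and, for $N$ large enough,}\qquad
  p_{1},\ldots,p_{N}\in(0,1).
\end{equation}

Given the data, let $\varepsilon_{1},\ldots,\varepsilon_{N}$ be independent
Bernoulli variables with means $p_{1},\ldots,p_{N}$, and let $S$ be their sum.
The selection indicators $(\eta_{1},\ldots,\eta_{N})$ are drawn from the law
of $(\varepsilon_{1},\ldots,\varepsilon_{N})$ given the data and $S=n$. We
call $X_{1},\ldots,X_{n}$ the observations $O_{i}$ with $\eta_{i}=1$, listed
by increasing index. The HT empirical measure is given by
\begin{equation}
  \label{eq:HT}
  \PHT f\equiv\frac{1}{N}\sum_{i=1}^{N}\frac{\eta_{i}}{p_{i}}f(O_{i})
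  =\frac{1}{n}\sum_{j=1}^{n}\frac{f(X_{j})}{h(X_{j})}.
\end{equation}

\paragraph{Targeted estimator.}
The parameter of interest is $\psi_{0}\equiv\Psi(P_{0})$, where $\Psi$ is a
real functional on a set of measures $\xM\ni P_{0}$. Each $P\in\xM$ comes with
an influence function $D(P)\in L^{2}(P)$ such that $PD(P)=0$, and with the
remainder
\begin{equation}
  \label{eq:remainder}
  \calR(P,P')\equiv\Psi(P')-\Psi(P)-(P'-P)D(P).
\end{equation}
The TMLE is $\psi_{n}^{*}\equiv\Psi(P_{n}^{*})$, where $P_{n}^{*}$ is any
random element of $\xM$ that satisfies
\begin{equation}
  \label{eq:targeted}
  \PHT D(P_{n}^{*})=o_{P}(1/\sqrt{n}).
\end{equation}

\subsection{Main theorem}
\label{sec:theorem}

The assumptions of~\cite{BCJ} concern a class $\xF\subset\{D(P):P\in\xM\}$.
Let $N(\epsilon,\xF,\|\cdot\|)$ be its covering number by balls of radius
$\epsilon$, and let
$\rho_{N}^{2}(f,f')\equiv N^{-1}\sum_{i=1}^{N}(f(O_{i})-f'(O_{i}))^{2}$.
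\begin{description}
\item[A1 (complexity)] The class $\xF$ is separable, each of its elements
  satisfies $P_{0}f^{2}h^{-1}<\infty$, and
  $\int_{0}^{1}\sqrt{\log N(\epsilon,\xF,\|\cdot\|)}\,d\epsilon<\infty$.
\item[A2 (empirical metric)] With probability one,
  $\rho_{N}(f,f')/\|f-f'\|\to1$ uniformly in $f,f'\in\xF$ (we read $0/0$ as
  $1$, and $x/0$ as $\infty$ if $x>0$).
\item[A3 (first order term)] The probability that $D(P_{n}^{*})\in\xF$ tends
  to one, and $\|D(P_{n}^{*})-f_{1}\|=o_{P}(1)$ for some $f_{1}\in\xF$. A
  conservative estimator $\Sigma_{n}$ of
  $\sigma_{1}^{2}\equiv P_{0}f_{1}^{2}h^{-1}$ is available.
\item[A4 (second order term)] For some random variables
  $\gamma_{n}=\gamma_{1}+o_{P}(1)$, with a constant $\gamma_{1}\neq1$, we have
  $\gamma_{n}(\psi_{n}^{*}-\psi_{0})+\calR(P_{n}^{*},P_{0})=o_{P}(1/\sqrt{n})$.
  An estimator $\Gamma_{n}=\gamma_{n}+o_{P}(1)$ is available.
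\end{description}
The word ``conservative'' is not defined in~\cite{BCJ}. We take it to mean
that $\Sigma_{n}\geq\bar{\sigma}^{2}+o_{P}(1)$ for a positive constant
$\bar{\sigma}\geq\sigma_{1}$. When $\sigma_{1}>0$, this says no more than
$\Sigma_{n}\geq\sigma_{1}^{2}+o_{P}(1)$.

\begin{theorem}[Theorem~1 of~\cite{BCJ}]
  \label{thm:main}
  Under {\bf A1}--{\bf A4},
  \[
    (1-\gamma_{n})\sqrt{n}\,(\psi_{n}^{*}-\psi_{0})
    \rightsquigarrow\xN(0,\sigma_{1}^{2}).
  \]
  Moreover, let $\alpha\in(0,1)$ and let $\xi$ be the $(1-\alpha/2)$-quantile
  of $\xN(0,1)$. The interval
  \[
    \left[\psi_{n}^{*}\pm
      \frac{\xi\sqrt{\Sigma_{n}}}{|1-\Gamma_{n}|\sqrt{n}}\right]
  \]
  contains $\psi_{0}$ with probability at least $1-\alpha-o(1)$.
\end{theorem}

\paragraph{Comments.}
No rate is imposed on $n/N\to0$, the class $\xF$ may be unbounded, and
$P_{n}^{*}$ may depend on the full data set and on extra randomness. The
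convergence in law does not involve $\Sigma_{n}$ and includes the case
$\sigma_{1}=0$. Assumptions {\bf A1} and {\bf A2} serve only to show that one
class is Donsker for i.i.d.\ data (Lemma~\ref{lem:donsker}), so any other
Donsker criterion can replace them.

Our proof also avoids two steps of the original one that need correction.
First, Theorem~2 of~\cite{BCJ} gives $P_{0}f^{2}h^{-1}$ as the limit variance
of $\sqrt{n}(\PHT-P_{0})f$. The choice $f\equiv h\equiv1$ shows that this
cannot hold for every $f$, and the right value is
$P_{0}f^{2}h^{-1}-(P_{0}f)^{2}$. Theorem~\ref{thm:main} is unaffected because,
as we show, its assumptions force $P_{0}f_{1}=0$. Second, Hoeffding's
inequality applied to the $N$ terms of $\sqrt{n}\PHT(f-f')$ gives a variance
proxy of order $(N/n)\rho_{N}^{2}(f,f')$, whereas the chaining argument
of~\cite{BCJ} uses $\rho_{N}^{2}(f,f')$.

\section{Two examples}
\label{sec:examples}

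In both examples, $\xM$ is the set of probability measures on $[0,1]$,
$\Psi(P)$ is the mean of $P$, $D(P)(o)\equiv o-\Psi(P)$ and
$\xF\equiv\{o\mapsto o-a:a\in[0,1]\}$. Elements of $\xF$ differ by constants,
so {\bf A1} and {\bf A2} hold. Since $\calR\equiv0$, {\bf A4} holds with
$\gamma_{n}=\Gamma_{n}=0$.

\paragraph{Normalization of $h$.}
In~\cite{BCJ}, the requirement $P_{0}h=1$ is stated in the comments that
follow the theorem and is used in its proof. It cannot be omitted. Let $P_{0}$
be uniform and $h\equiv2$. All subsets of size $n$ are then equally likely,
whatever the data, so $X_{1},\ldots,X_{n}$ are i.i.d.\ with law $P_{0}$. Their
empirical distribution $P_{n}^{*}$ satisfies \eqref{eq:targeted} and {\bf A3},
with $f_{1}=D(P_{0})$ and $\Sigma_{n}=\sigma_{1}^{2}=1/24$. Yet the limit
variance of $\sqrt{n}(\psi_{n}^{*}-\psi_{0})$ is $1/12$.

\paragraph{Degenerate variance.}
If $\sigma_{1}=0$, the inequality $\Sigma_{n}\geq\sigma_{1}^{2}$ alone does
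not ensure coverage, which is why we require $\bar{\sigma}>0$. Take
$h\equiv1$, $P_{0}=\Dirac(0)$ and $P_{n}^{*}=\Dirac(1/n)$. Then
\eqref{eq:targeted} holds, $f_{1}=D(P_{0})$ and $\sigma_{1}=0$. With
$\Sigma_{n}=0$, the interval is $\{1/n\}$ and never contains $\psi_{0}=0$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofs}

Let $P_{h}$ be the probability measure with density $h$ with respect to
$P_{0}$. By \eqref{eq:design}, $h$ is essentially bounded, so
$\Var_{P_{0}}(h)$ is finite. We first state two results, which are proved at
the end of this section.

\begin{theorem}
  \label{thm:tv}
  For $N$ large enough, the total variation distance between the law of
  $(X_{1},\ldots,X_{n})$ and $P_{h}^{\otimes n}$ is at most
  $\sqrt{\Var_{P_{0}}(h)\,n/N}$. In particular, it tends to zero.
\end{theorem}

\begin{lemma}
  \label{lem:donsker}
  Under {\bf A1} and {\bf A2}, the class $\xF/h\equiv\{f/h:f\in\xF\}$ is
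  $P_{h}$-Donsker.
\end{lemma}

From empirical process theory we use only the bracketing central limit theorem
for i.i.d.\ data (\cite{Ossiander}, \cite[Theorem~19.5]{vdV}). For a
probability measure $P$ and a class $\xG\subset L^{2}(P)$, let
$N_{[\,]}(\epsilon,\xG,P)$ be the least number of brackets
$[l,u]\equiv\{g:l\leq g\leq u\}$ with $\|u-l\|_{2,P}<\epsilon$ that cover
$\xG$. The theorem says that $\xG$ is $P$-Donsker if
$\int_{0}^{1}\sqrt{\log N_{[\,]}(\epsilon,\xG,P)}\,d\epsilon<\infty$. Recall
also~\cite[Section~2.1.2]{vdVW} that if $\xG$ is $P$-Donsker, then the
empirical process $\nu_{n}$ of $n$ independent draws from $P$ satisfies, for
all $\epsilon>0$,
\begin{equation}
  \label{eq:equicontinuity}
  \lim_{\delta\to0}\limsup_{n\to\infty}
  \Pr\Big(\sup_{g,g'\in\xG:\,\|g-g'\|_{2,P}\leq\delta}|\nu_{n}(g-g')|>\epsilon\Big)=0.
\end{equation}

We now prove Theorem~\ref{thm:main}. Write $D_{n}\equiv D(P_{n}^{*})$ and
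$\pG\equiv\sqrt{n}(\PHT-P_{0})$. By {\bf A3}, there is a deterministic
sequence $\delta_{N}\to0$ such that, with probability tending to one, $D_{n}$
belongs to $\xF_{N}\equiv\{f\in\xF:\|f-f_{1}\|\leq\delta_{N}\}$. By
\eqref{eq:HT} and $h\geq c$, every $f\in\xF$ satisfies
\[
  \pG f=\frac{1}{\sqrt{n}}\sum_{j=1}^{n}\big((f/h)(X_{j})-P_{h}(f/h)\big),
  \qquad
  \|(f-f_{1})/h\|_{2,P_{h}}\leq c^{-1/2}\|f-f_{1}\|.
\]
If the $X_{j}$ were i.i.d.\ with law $P_{h}$, then the ordinary central limit
theorem, Lemma~\ref{lem:donsker} and \eqref{eq:equicontinuity} would give
\[
  \pG f_{1}\rightsquigarrow\xN\big(0,\sigma_{1}^{2}-(P_{0}f_{1})^{2}\big)
  \qquad\text{and}\qquad
  \sup_{f\in\xF_{N}}|\pG(f-f_{1})|=o_{P}(1).
\]
Both statements concern $(X_{1},\ldots,X_{n})$ only. By Theorem~\ref{thm:tv},
they therefore hold under rejective sampling (for the second, apply the theorem
to measurable covers of the exceptional sets). Hence
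$\pG D_{n}=\pG f_{1}+o_{P}(1)$ and, by \eqref{eq:targeted},
\begin{equation}
  \label{eq:drift}
  -\sqrt{n}\,P_{0}D_{n}=\pG D_{n}+o_{P}(1)
  \rightsquigarrow\xN\big(0,\sigma_{1}^{2}-(P_{0}f_{1})^{2}\big).
\end{equation}
In particular $|P_{0}f_{1}|\leq|P_{0}D_{n}|+\|D_{n}-f_{1}\|=o_{P}(1)$, so the
constant $P_{0}f_{1}$ is zero.

The last step is the usual TMLE expansion, as in~\cite{BCJ}. Since
$P_{n}^{*}D_{n}=0$, \eqref{eq:remainder} reads
$\calR(P_{n}^{*},P_{0})=\psi_{0}-\psi_{n}^{*}-P_{0}D_{n}$. Thus {\bf A4} and
\eqref{eq:drift} yield
\[
  (1-\gamma_{n})\sqrt{n}\,(\psi_{n}^{*}-\psi_{0})
  =-\sqrt{n}\,P_{0}D_{n}+o_{P}(1)\rightsquigarrow\xN(0,\sigma_{1}^{2}).
\]
Because $\gamma_{1}\neq1$, Slutsky's lemma gives the same limit for
$Z_{n}\equiv(1-\Gamma_{n})\sqrt{n}(\psi_{n}^{*}-\psi_{0})$. For
$Z\sim\xN(0,1)$ and $0<s<\bar{\sigma}$, it follows that
\[
  \liminf_{N\to\infty}\Pr\big(|Z_{n}|\leq\xi\sqrt{\Sigma_{n}}\big)
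  \geq\Pr(\sigma_{1}|Z|<\xi s)\geq\Pr(|Z|<\xi s/\bar{\sigma}).
\]
The right-hand side tends to $1-\alpha$ as $s\uparrow\bar{\sigma}$.\qed

\subsection*{Proof of Theorem~\ref{thm:tv}.}

Set $q\equiv\Pr(S=n\mid O_{1},\ldots,O_{N})$ and
$\bar{q}\equiv Eq=\Pr(S=n)$. Call $\Delta_{N}$ the distance to be bounded.

\emph{Step~1: joint conditioning.} Consider the law of
$(O_{i},\varepsilon_{i})_{i\leq N}$ given $S=n$. By Bayes' formula, it is
obtained by drawing the data with density $q/\bar{q}$ with respect to
$P_{0}^{\otimes N}$, and then drawing the indicators by rejective sampling.
The law of $(O_{i},\eta_{i})_{i\leq N}$ is obtained in the same way with
density $1$. The total variation distance between the two laws is therefore
$\frac{1}{2}E|q/\bar{q}-1|$.

Now, the pairs $(O_{i},\varepsilon_{i})$ are i.i.d., and the law of $O_{i}$
given $\varepsilon_{i}=1$ is $P_{h}$. Given any value of
$(\varepsilon_{1},\ldots,\varepsilon_{N})$ with sum $n$, the selected
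observations thus have law $P_{h}^{\otimes n}$. The same then holds given
$S=n$, so
\begin{equation}
  \label{eq:tv}
  \Delta_{N}\leq\frac{E|q-\bar{q}|}{2\bar{q}}.
\end{equation}

\emph{Step~2: a variance computation.} Given the data, the characteristic
function of $S$ is $\Phi(t)\equiv\prod_{k=1}^{N}\varphi_{k}(t)$, with i.i.d.\
factors $\varphi_{k}(t)\equiv1+p_{k}(e^{\ii t}-1)$. Fix $|t|\leq\pi$, and set
$u\equiv|e^{\ii t}-1|^{2}\in[4t^{2}/\pi^{2},t^{2}]$ and
$v\equiv E[p_{1}(1-p_{1})]$. Then
\[
  a\equiv E|\varphi_{1}(t)|^{2}=1-uv,\qquad
  b\equiv|E\varphi_{1}(t)|^{2}=a-u\Var(p_{1}),
\]
and, by independence,
\[
  E|\Phi(t)-E\Phi(t)|^{2}=a^{N}-b^{N}\leq N(a-b)a^{N-1}
  \leq N\Var(p_{1})\,t^{2}e^{-4(N-1)vt^{2}/\pi^{2}}.
\]
Since
$q-\bar{q}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{-\ii nt}(\Phi(t)-E\Phi(t))\,dt$,
the Cauchy-Schwarz inequality gives
\begin{equation}
  \label{eq:fourier}
  E|q-\bar{q}|\leq\frac{\sqrt{N\Var(p_{1})}}{\pi}
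  \int_{0}^{\infty}te^{-2(N-1)vt^{2}/\pi^{2}}dt
  =\frac{\pi\sqrt{N\Var(p_{1})}}{4(N-1)v}.
\end{equation}

\emph{Step~3: conclusion.} Unconditionally, $S$ is binomial with parameters
$N$ and $n/N$, so $\bar{q}\sim(2\pi n)^{-1/2}$ by Stirling's formula. Moreover
$(N-1)v\sim n$ and $N\Var(p_{1})=n^{2}\Var_{P_{0}}(h)/N$. By \eqref{eq:tv} and
\eqref{eq:fourier},
\[
  \Delta_{N}^{2}\leq\Big(\frac{\pi^{3}}{32}+o(1)\Big)\frac{n}{N}\Var_{P_{0}}(h),
\]
and $\pi^{3}<32$.\qed

\subsection*{Proof of Lemma~\ref{lem:donsker}.}

We show that {\bf A2} makes $f\mapsto f(o)$ Lipschitz with a square-integrable
constant, by the argument that proves the converse of the strong law of large
numbers. The passage from such a bound to a central limit theorem is classical
(\cite{JM}, \cite[Theorem~2.7.11]{vdVW}).

By {\bf A1}, $(\xF,\|\cdot\|)$ has a countable dense subset $\xF'$. Let
$L(o)\in[0,\infty]$ be the Lipschitz constant of $f\mapsto f(o)$ on $\xF'$. It
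is measurable, being a countable supremum. By {\bf A2}, almost surely, for all
large $N$,
\[
  |f(O_{i})-f'(O_{i})|\leq\sqrt{N}\rho_{N}(f,f')\leq2\sqrt{N}\,\|f-f'\|
  \qquad\text{for all }i\leq N\text{ and }f,f'\in\xF.
\]
Take $i=1$. By Fubini's theorem, for all $o$ outside a $P_{0}$-null set, which
we discard, $f\mapsto f(o)$ is continuous on $\xF$. By density,
\begin{equation}
  \label{eq:lipschitz}
  |f(o)-f'(o)|\leq L(o)\|f-f'\|\qquad\text{for all }f,f'\in\xF.
\end{equation}
Take now $i=N$. Almost surely, only finitely many of the independent events
$\{L(O_{N})^{2}>4N\}$ occur. The second Borel-Cantelli lemma gives
$\sum_{N}P_{0}(L^{2}>4N)<\infty$, that is, $P_{0}L^{2}<\infty$.

For $\epsilon>0$, choose at most $N(\epsilon/2,\xF,\|\cdot\|)$ functions
$g_{k}\in\xF$ such that every $f\in\xF$ is within $\epsilon$ of one of them.
By \eqref{eq:lipschitz}, the brackets
$[(g_{k}-\epsilon L)/h,(g_{k}+\epsilon L)/h]$ cover $\xF/h$. Their size in
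$L^{2}(P_{h})$ is less than $K\epsilon$, where $K\equiv1+2c^{-1/2}\|L\|$.
Hence
\[
  N_{[\,]}(K\epsilon,\xF/h,P_{h})\leq N(\epsilon/2,\xF,\|\cdot\|).
\]
By {\bf A1}, $\xF/h\subset L^{2}(P_{h})$ and its bracketing integral is
finite.\qed

\section{Tailoring the proof to two variants of the assumptions}
\label{sec:variants}

This section is not needed for Theorem~\ref{thm:main}.

\paragraph{Uniform entropy.}
A comment in~\cite{BCJ} offers the following substitute {\bf A2*} for
{\bf A2}: the class $\xF$ has an envelope $F$ such that
\[
  \int_{0}^{\infty}\sup_{\rho}
  \sqrt{\log N(\epsilon\|F\|_{2,\rho},\xF,\|\cdot\|_{2,\rho})}\,d\epsilon<\infty,
\]
where $\rho$ ranges over the probability measures with
$0<\|F\|_{2,\rho}<\infty$. We read it with its two customary companions. The
first is $P_{0}F^{2}h^{-1}<\infty$. The second is pointwise separability:
every element of $\xF$ is the pointwise limit of a sequence from a fixed
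countable subclass.

A pointwise separable class with a finite uniform entropy integral and a
square-integrable envelope is Donsker~\cite[Theorem~2.5.2]{vdVW}. The class
$\xF/h$ is pointwise separable and has the envelope $F/h\in L^{2}(P_{h})$. Its
uniform entropy integral is at most that of $\xF$, because
$\|g/h\|_{2,\rho}=\kappa\|g\|_{2,\rho'}$ for all $g$, where
$\kappa^{2}\equiv\rho h^{-2}$ and $d\rho'\equiv(\kappa h)^{-2}d\rho$. So
Lemma~\ref{lem:donsker} holds, and Theorem~\ref{thm:main} follows as before.

\paragraph{Unbounded $h$.}
Let $t_{N}\equiv N/n(N)$ and $r_{N}\equiv P_{0}(h-t_{N})_{+}$. The second part
of \eqref{eq:design} can be weakened to
\begin{equation}
  \label{eq:weak}
  \Pr\Big(\max_{i\leq N}h(O_{i})\geq t_{N}\Big)\to0
  \qquad\text{and}\qquad nr_{N}\to0,
\end{equation}
the sub-sample being arbitrary on the exceptional event. It suffices to check
that $\Delta_{N}\to0$. Replace each $p_{i}$ by $\min(p_{i},1)$, which affects
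the design on that event only. Steps~1 and~2 apply with $P_{h}$ replaced by
the law with density $\min(h,t_{N})/(1-r_{N})$. This law is within $r_{N}$ of
$P_{h}$ in total variation, so \eqref{eq:tv} gains an extra term at most
$nr_{N}$. In Step~3, $NEp_{1}=n-nr_{N}$, and
$NEp_{1}^{2}\leq nE[h(O_{1})p_{1}]=o(n)$ by dominated convergence. The bound
\eqref{eq:fourier} is thus $o(n^{-1/2})$. Finally, $\bar{q}$ is multiplied by
$(1-r_{N})^{n}(1+nr_{N}/(N-n))^{N-n}$, which tends to one. Hence
$\Delta_{N}\to0$.

In particular, suppose that $n(N)$ is nondecreasing and that, almost surely,
$\max_{i\leq N}h(O_{i})<t_{N}$ for all $N$ beyond a \emph{random} threshold.
The first part of \eqref{eq:weak} is then clear, and the second Borel-Cantelli
lemma gives $\sum_{M}P_{0}(h\geq t_{M})<\infty$. Since $t_{M}\to\infty$, the
intervals $[t_{M},t_{M+1})$, $M\geq N$, cover $[t_{N},\infty)$, and each has
length at most $1/n(M)\leq1/n(N)$. Therefore
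\[
  n(N)\,r_{N}=n(N)\int_{t_{N}}^{\infty}P_{0}(h>t)\,dt
  \leq\sum_{M\geq N}P_{0}(h\geq t_{M})\to0,
\]
and \eqref{eq:weak} holds.

\end{document}
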